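# MINIMAL PENALTIES FOR DATA-DRIVEN SOBOLEV TESTS OF UNIFORMITY ON COMPACT RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

Jupp's data-driven Sobolev test selects a score statistic by means of a Schwarz penalty. This paper finds the best separation exponent that other nonrandom penalties can guarantee. On every closed connected Riemannian manifold of dimension $m\ge2$, an explicit penalty retains the chi-squared null limit and detects alternatives of Sobolev smoothness $s$ at $L^2$ distance $n^{-\gamma}$, up to logarithmic factors, where
$$\gamma=\min\Big\{\frac{2s}{4s+m},\ \frac{3s}{4s+2m-2}\Big\}.$$
For $m\le4$ this is the minimax exponent. For $m\ge5$, every such manifold carries a smooth metric for which no nonrandom penalty, used with bounded critical values, gives a larger exponent. The minimax rate is then missed by a power of $n$ whenever $s<(m-4)/4$.

**1. Introduction.** Among Giné's [13] Sobolev statistics for testing uniformity on a compact Riemannian manifold are the score statistics $S_k$. These use the first $k$ nontrivial eigenspaces of the Laplacian, of total dimension $\nu_k$. Extending work of Ledwina [20] and of Bogdan, Bogdan and Futschik [5], Jupp [17] chose $k$ to maximize $S_k-\nu_k\log n$ over all positive integers. He showed that the maximizer $\hat k$ is almost surely finite for continuous distributions and $n\ge3$, that $S_{\hat k}$ has a chi-squared null limit, and that the test is consistent against all alternatives.

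The penalty $\nu_k\log n$ is large. A chi-squared variable with $\nu_k$ degrees of freedom fluctuates on the scale $\nu_k^{1/2}$. One would therefore expect a penalty $\nu_k+\nu_k^{1/2+o(1)}$ to preserve Jupp's results and to give nearly the minimax separation rate $n^{-2s/(4s+m)}$ over Sobolev balls. This paper shows that the expectation is correct on homogeneous manifolds but not in general, and finds the exact exponent in the worst case. Consider nonrandom penalties and bounded critical values. If $2\le m\le4$, the minimax exponent can always be reached. If $m\ge5$ and $s<(m-4)/4$, the smaller exponent $3s/(4s+2m-2)$ can always be reached, and for suitable smooth metrics it cannot be exceeded.

The minimax rate goes back to Ingster [16]. Adaptive tests based on $U$-statistics were given by Fromont and Laurent [12] on the line, by Lacour and Pham Ngoc [19] for noisy data on $S^2$, and by Balasubramanian, Li and Yuan [2] for kernel embeddings. Reverbel [21] studied Jupp's test under contiguous alternatives on spheres. The term "minimal penalty" is that of Birgé and Massart [4]. The closest precedent for the lower bound is the fact that the diagonal terms of Pearson's statistic can destroy its power when the cell probabilities are very unequal; see Haberman [14] and Kim [18]. Here the null distribution is uniform and the diagonal is asymptotically constant, so the loss comes entirely from the remainder in the local Weyl law.

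Large families of closed geodesics are known to produce an oscillating remainder of the largest possible order [10, 22, 6]. This alone gives no lower bound for tests, because a penalty may exclude every $k$ at which the remainder is large. The main geometrical result below is a metric for which the remainder varies over the manifold by the largest possible order at *every* large $k$. Such an example appears to be new.

Section 2 introduces general penalties and the example, and treats the finiteness of $\hat k$. The upper and lower bounds on separation rates are in Section 3. Section 4 discusses special cases and the scope of the results. The example is constructed in the Appendix.

## 2. Data-driven Sobolev tests with general penalties.

2.1. *Score statistics and penalties.* Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $m\ge2$, with uniform probability measure $\mu$. Norms and inner products are those of $L^2(\mu)$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $k$ or the alternative.

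Let $\lambda_1<\lambda_2<\cdots$ be the distinct nonzero eigenvalues of the nonnegative Laplacian $\Delta$, with eigenspaces $E_1,E_2,\ldots$. Let $\Pi_k$ be the orthogonal projection onto $E_1\oplus\cdots\oplus E_k$, and let $\nu_k$ be its rank. In terms of real orthonormal eigenfunctions $\phi_1,\phi_2,\ldots$, put
$$K_k(x,y)=\sum_{i\le\nu_k}\phi_i(x)\phi_i(y),\qquad R_k(x)=K_k(x,x)-\nu_k .$$
In the notation of [17], $K_k(x,y)=\langle\mathbf t_{(k)}(x),\mathbf t_{(k)}(y)\rangle$. For independent observations $x_1,\ldots,x_n$, the score statistic is
$$S_k=\frac1n\sum_{i,j}K_k(x_i,x_j)=\nu_k+D_k+U_k,\tag{2.1}$$
where
$$D_k=\frac1n\sum_iR_k(x_i),\qquad U_k=\frac1n\sum_{i\ne j}K_k(x_i,x_j).$$

A *penalty* is a nonrandom array $\pi_n(k)\in(-\infty,\infty]$ which, for each $n$, is finite for some $k$. Infinite values allow the search to be truncated or thinned. Let $\hat k$ be the smallest maximizer of $S_k-\pi_n(k)$. If there is no maximizer, put $\hat k=\infty$ and $S_{\hat k}=\infty$. The test rejects uniformity when $S_{\hat k}$ exceeds a critical value $\xi_n$. All such tests are invariant under isometries.

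2.2. *Spectral estimates.* Put $\beta=1-1/m$. Hörmander's estimates of the spectral function [15] give
$$\nu_k\asymp\lambda_k^{m/2},\qquad \sup_x|R_k(x)|\le C\nu_k^{\beta},\qquad K_k(x,y)=O(\nu_k^\beta)\ \text{ for fixed }x\ne y.\tag{2.2}$$
In particular, $|K_k|\le C\nu_k$ everywhere.

For $0<t\le1$, define
$$w_k(t)=e^{-t\lambda_k}-e^{-t\lambda_{k+1}},\qquad H_t=\sum_kw_k(t)K_k,\qquad r_t=\sum_kw_k(t)R_k .$$
Then $\sum_kw_k(t)\le1$, and Weyl's law gives
$$\sum_kw_k(t)\nu_k^a\asymp t^{-am/2}\qquad\text{for each }a>0.\tag{2.3}$$
The function $1+H_t$ is the heat kernel with respect to $\mu$. Its small-time expansion (Chapter 2 of [3]) shows that $H_t(x,x)\le Ct^{-m/2}$, that $H_t(x,y)\to-1$ as $t\to0$ for $x\ne y$, and that
$$r_t=\frac{\operatorname{vol}(M)}{(4\pi t)^{m/2}}\Big\{\frac t6\Big(\mathrm{Sc}-\int\mathrm{Sc}\,d\mu\Big)+O(t^2)\Big\}\tag{2.4}$$
in every $C^j$ norm. Here $\mathrm{Sc}$ is the scalar curvature. The corresponding average of the centred score statistics is
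$$W_t=\sum_kw_k(t)(S_k-\nu_k)=\frac1n\sum_ir_t(x_i)+\frac1n\sum_{i\ne j}H_t(x_i,x_j).\tag{2.5}$$

2.3. *Unbalanced manifolds.* Call $M$ *unbalanced* if there are disjoint nonempty open sets $B_1,B_2,B_3$ of equal measure and a constant $c>0$ with the following property. For every sufficiently large $k$, some ordered pair $(a,b)$ satisfies
$$\inf_{B_a}R_k-\sup_{B_b}R_k\ge c\nu_k^\beta .\tag{2.6}$$
Let $\mathcal K_{ab}$ denote the set of $k$ satisfying (2.6).

PROPOSITION 2.1. *Let $m\ge3$. Every metric on $M$ can be changed inside any given nonempty open set to a smooth metric for which $M$ is unbalanced.*

The construction uses no probability, and is given in the Appendix. It shows that the bound $\operatorname{var}\|\mathbf t_{(k)}(x)\|^2\le C\nu_k^{2\beta}$, which is used to prove Theorem 3.1 of [17], can be of the exact order for all large $k$.

Two probabilistic lemmas are needed. For $\nu\ge1$, put
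$$\ell(\nu)=1+\log\nu,\qquad a_n(\nu)=\ell(\nu)^2\big(\nu^{1/2}+n^{-1/2}\nu^\beta\big).$$

LEMMA 2.2. *Suppose that the observations have density $f=1+g\le2$, where $n\|\Pi_kg\|^2\le\nu_k$ for all $k$. Then $E[U_k]=(n-1)\|\Pi_kg\|^2$ and*
$$E\sup_k\frac{|U_k-E[U_k]|}{\ell(\nu_k)^2\nu_k^{1/2}}\le C.$$
*Under uniformity, $Z=\sup_k(|D_k|+|U_k|)/a_n(\nu_k)$ satisfies $E[Z]\le C$.*

PROOF. Let $H$ be a bounded symmetric kernel which, as an operator, annihilates constants. For any density $f=1+g$, the variance formula for $U$-statistics gives
$$\operatorname{var}\Big(\frac1n\sum_{i\ne j}H(x_i,x_j)\Big)\le4n\int(Hg)^2f\,d\mu+2\iint H(x,y)^2f(x)f(y)\,d\mu\,d\mu.\tag{2.7}$$
If $f\le2$ and $H=\sum_{i\in I}\phi_i\otimes\phi_i$, the right-hand side is at most $8\sum_{i\in I}(1+n\langle g,\phi_i\rangle^2)$.

If $\nu_k\le2^p$, then $(0,\nu_k]$ is a disjoint union of at most $p+1$ dyadic intervals. Each index lies in at most $p+1$ of the intervals so used. The Cauchy–Schwarz inequality therefore gives
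$$E\max_{\nu_k\le2^p}(U_k-E[U_k])^2\le16(p+1)^22^p .$$
Dividing by $(p+1)^42^p$ and summing over $p$ proves the first bound.

Under uniformity, (2.2) and Hoeffding's inequality give
$$P\{|D_k|>z\,\ell(\nu_k)\nu_k^\beta n^{-1/2}\}\le2\exp\{-cz^2\ell(\nu_k)^2\}.$$
Since $\nu_k\ge k$, summing over $k$ and integrating over $z\ge1$ proves the second bound. □

This is the Rademacher–Menshov argument. Maximal estimates have also been applied to the off-diagonal spectral function by Dimakis [9]. The next lemma uses Erdős's [11] argument for the Littlewood–Offord problem.

LEMMA 2.3. *Let $B$ and $B'$ be disjoint sets of equal positive measure. Let $F:M^n\to[-\infty,\infty]$ be measurable. Suppose that moving any one observation from any point of $B'$ to any point of $B$ changes $F$ to at least $F+d$, where $d>0$. Then, under uniformity, every bounded closed interval $I$ satisfies*
$$P(F\in I)\le(1+|I|/d)\{2n\mu(B)\}^{-1/2}.$$

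PROOF. Let $n'$ observations fall in $B\cup B'$. Generate each of them by drawing one uniform point from $B$ and one from $B'$, and choosing between these with a fair coin. Condition on everything but the coins.

The coin sequences for which $F$ lies in a given half-open interval of length $d$ form an antichain. By Sperner's theorem, their probability is at most $\binom{n'}{\lfloor n'/2\rfloor}2^{-n'}\le(n'+1)^{-1/2}$. At most $1+|I|/d$ such intervals cover $I$. Finally, $E[(n'+1)^{-1}]\le\{2n\mu(B)\}^{-1}$, and Jensen's inequality completes the proof. □

2.4. *Finiteness of the selected order.* The next result shows how far the penalty can be lowered in Proposition 2.2 of [17]. The conditions on the penalty refer to $k\to\infty$ with $n$ fixed.

PROPOSITION 2.4. (a) *If $\{\pi_n(k)-\nu_k\}/\nu_k^{1-1/m}\to\infty$, then $\hat k<\infty$ whenever the observations are distinct.*

(b) *Let $M$ be unbalanced, with $m\ge3$. If $\pi_n(k)\le\nu_k+o(\nu_k^{1-1/m})$, then $P(\hat k=\infty)\ge1-Cn^{-1/2}$ under uniformity.*

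(c) *Let $M$ have nonconstant scalar curvature, with $m\ge3$. If $\pi_n(k)\le\nu_k+o(\nu_k^{1-2/m})$ for each $n$, then $\liminf_nP(\hat k=\infty)\ge1/2$ under uniformity.*

PROOF. (a) By (2.2), $S_k-\nu_k=O(\nu_k^\beta)$, and so $S_k-\pi_n(k)\to-\infty$.

(b) For each infinite class $\mathcal K_{ab}$, put $F_{ab}=\limsup_{k\in\mathcal K_{ab}}D_k/\nu_k^\beta$. If all the $F_{ab}$ were negative, then (2.3) would give $n^{-1}\sum_ir_t(x_i)\le-c't^{-(m-1)/2}$ for small $t$, with $c'>0$ depending on the sample. This contradicts (2.4), so some $F_{ab}$ is nonnegative.

Lemma 2.3, with $I=\{0\}$ and $d=c/n$, gives $P(F_{ab}=0)\le Cn^{-1/2}$. Hence some $F_{ab}$ is positive with probability at least $1-Cn^{-1/2}$. Since $\beta>1/2$, Lemma 2.2 gives $U_k=o(\nu_k^\beta)$ almost surely. Thus $S_k-\pi_n(k)$ is unbounded above with the stated probability.

(c) If $\hat k<\infty$, then $S_k-\nu_k\le o(\nu_k^{1-2/m})$, and so $W_t\le o(t^{1-m/2})$ as $t\to0$. By (2.4) and (2.5), this is impossible when the observations are distinct and $n^{-1}\sum_i\mathrm{Sc}(x_i)>\int\mathrm{Sc}\,d\mu$. The probability of that event tends to $1/2$. □

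## 3. Asymptotic properties.

Write $g_k$ for the component of $g$ in $E_k$, and put $\|g\|_s^2=\sum_k\lambda_k^s\|g_k\|^2$. For $s,\rho>0$, let $\mathcal A(s,\rho)$ be the set of densities $1+g$ with $\|g\|_s\le1$ and $\|g\|\ge\rho$. Put $L=\log n$ and
$$\gamma_1=\frac{2s}{4s+m},\qquad\gamma_2=\frac{3s}{4s+2m-2}.$$
Then $\gamma_2<\gamma_1$ precisely when $s<(m-4)/4$.

The two exponents can be explained informally as follows.

(i) A departure of size $\rho$ may be invisible until $\nu_k$ is of order $\rho^{-m/s}$. It then adds about $n\rho^2$ to $S_k$.

(ii) This must exceed the fluctuation $\nu_k^{1/2}$ of $U_k$, which leads to $\gamma_1$.

(iii) On an unbalanced manifold it must also exceed the fluctuation $n^{-1/2}\nu_k^\beta$ of $D_k$, which leads to $\gamma_2$.

THEOREM 3.1. *On any $M$, let $\pi_n(k)=\nu_k+La_n(\nu_k)$ and fix a critical value $\xi>0$.*

(a) *For $n\ge2$ distinct observations, $\hat k<\infty$.*

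(b) *Under uniformity, $P(\hat k=1)\to1$ and $S_{\hat k}\xrightarrow{d}\chi^2_{\nu_1}$. The test is consistent against every nonuniform distribution.*

(c) *For each $s>0$ there is a constant $A$ such that the power tends to $1$ uniformly on $\mathcal A(s,\rho_n)$, where*
$$\rho_n=A\max\big\{(L^4/n)^{2s/(4s+m)},\ (L^4/n^{3/2})^{s/(2s+m-1)}\big\}.\tag{3.1}$$

(d) *If $\pi_n(k)$ is replaced by the random quantity $\nu_k+D_k+L\,\ell(\nu_k)^2\nu_k^{1/2}$, then* (b) *remains true, and* (c) *holds with only the first term of* (3.1).

PROOF. Part (a) follows from Proposition 2.4(a).

For $k\ge2$,
$$(S_k-\nu_k)-(S_1-\nu_1)\le2Za_n(\nu_k),\qquad a_n(\nu_k)-a_n(\nu_1)\ge\{1-(\nu_1/\nu_2)^{1/2}\}a_n(\nu_k).$$
Thus $\hat k=1$ when $Z<cL$. The null limits follow from Lemma 2.2 and the central limit theorem.

Since the penalty is nonnegative, acceptance implies that
$$S_k-\nu_k\le\xi+La_n(\nu_k)\qquad\text{for all }k.\tag{3.2}$$
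Under a fixed nonuniform distribution, $S_k/n$ has a positive limit for some $k$. This proves consistency.

For (c), a single $k$ is not enough, because the mean of $D_k$ can be large and negative. The inequalities (3.2) will therefore be averaged. Let $f=1+g\in\mathcal A(s,\rho_n)$, and note that $\|f\|\le C$. For $v\ge1$, put
$$q(v)=n\sum_k\exp(-\lambda_kv^{-2/m})\|g_k\|^2 .$$
Let $v_0=(2/\rho_n^2)^{m/(2s)}$. The components with $\lambda_k>v_0^{2/m}$ contribute at most $\rho_n^2/2$ to $\|g\|^2$. Hence
$$q(v_0)\ge n\rho_n^2/(2e)\ge L^2a_n(v_0)$$
if $A$ is large enough. Let $v$ be the *smallest* number in $[1,v_0]$ with $q(v)\ge L^2a_n(v)$. Put $q=q(v)$ and $t=v^{-2/m}$.

Since $a_n(\nu)\le C(1+\nu/v)a_n(v)$, it follows from (2.3) and (3.2) that acceptance implies
$$W_t\le\xi+CLa_n(v)\le Cq/L.\tag{3.3}$$

By (2.5), $E[W_t]=(1-1/n)q+\langle r_t,g\rangle$. If $v=1$, then $|\langle r_t,g\rangle|\le C\le Cq/L$. Suppose that $v>1$. By minimality, $q(u)\le L^2a_n(u)\le CL^2u$ for $1\le u\le v$. Taking $u=\max(1,\lambda_k^{m/2})$ gives
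$$\|g_k\|\le CL(\nu_k/n)^{1/2}\qquad\text{if }\lambda_k^{m/2}\le v.$$
For the other $k$, $\|g_k\|\le C\le C\nu_k/v$. By (2.4), $\|\Delta^{2m}r_t\|\le Cv^\beta$, so the component of $r_t$ in $E_k$ has norm at most $Cv^\beta\nu_k^{-4}$. Summation gives
$$|\langle r_t,g\rangle|\le Cv^\beta(Ln^{-1/2}+v^{-1})\le CLa_n(v)\le Cq/L.$$
Thus $E[W_t]\ge q/2$ for large $n$, in both cases.

To bound the variance, note that $n\|H_tg\|^2\le q$ and, by the Cauchy–Schwarz inequality, $n\|H_tg\|_\infty^2\le Cvq$. Hence
$$n\int(H_tg)^2f\,d\mu\le n\|H_tg\|_\infty\|H_tg\|\,\|f\|\le Cqv^{1/2}.$$
Also, using $2f(x)f(y)\le f(x)^2+f(y)^2$,
$$\iint H_t(x,y)^2f(x)f(y)\,d\mu\,d\mu\le\|f\|^2\sup_xH_t(x,x)\le Cv.$$
Now (2.4), (2.5) and (2.7) give
$$\operatorname{var}(W_t)\le C(v^{2\beta}/n+qv^{1/2}+v)\le Cq^2/L^2 .$$
By Chebyshev's inequality, (3.3) has probability at most $C/L^2$. This proves (c).

In (d), the random penalty is nonnegative, because $\nu_k+D_k=n^{-1}\sum_iK_k(x_i,x_i)$. The criterion to be maximized is $U_k-L\ell(\nu_k)^2\nu_k^{1/2}$. The proofs of (b) and (c) therefore apply with $D_k$, $r_t$ and the second term of $a_n$ deleted. □

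The main result is that the second term of (3.1) is necessary, apart from its logarithmic factor. It also covers score tests of any preassigned order and multiple-testing combinations of them.

THEOREM 3.2. *Let $M$ be unbalanced, with $m\ge5$. Let $0<s<(m-4)/4$ and $\rho_n=o(n^{-\gamma_2})$. Suppose that the rejection regions $\mathcal R_n$ have one of the following forms:*

(a) *$\{S_{\hat k}>\xi_n\}$, for any penalty and any bounded sequence $\xi_n$;*

(b) *$\{S_k>b_{n,k}\text{ for some }k\}$, for any nonrandom $b_{n,k}\in(-\infty,\infty]$.*

*Then, with $P_0$ denoting probability under uniformity,*
$$\inf_{f\in\mathcal A(s,\rho_n)}P_f(\mathcal R_n)\le P_0(\mathcal R_n)+o(1).$$

By Theorem 3.1(d), other tests detect these alternatives when $\rho_n$ is close to $n^{-\gamma_2}$. Thus no bound in total variation can prove the theorem. Instead, the null and alternative samples are coupled so that few observations differ, and it is shown that the null sample is unlikely to lie near the boundary of $\mathcal R_n$.

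PROOF. *Step 1: the alternatives.* Divide a fixed coordinate cube into $N$ congruent subcubes. Inside the $l$th subcube place a translated and dilated copy $\varphi_l$ of a fixed nonzero smooth function of compact support. For a fixed integer $p\ge1$, put
$$\psi_l=cN^{-2p/m}\Delta^p\varphi_l,$$
with $c$ chosen so that $|\psi_l|\le1$. The $\psi_l$ have mean zero and disjoint supports of measure at most $C/N$. Jensen's inequality, applied to the spectral expansion of $\varphi_l$, gives
$$\frac{\|\Delta^p\varphi_l\|}{\|\varphi_l\|}\ge\Big(\frac{\|\nabla\varphi_l\|}{\|\varphi_l\|}\Big)^{2p}\ge cN^{2p/m},$$
and so $\|\psi_l\|^2\asymp1/N$.

For $\sigma\in\{-1,1\}^N$ put $g^\sigma=\theta\sum_l\sigma_l\psi_l$. Then
$$\|g^\sigma\|\asymp\theta,\qquad\|g^\sigma\|_s\le C\theta N^{s/m},\qquad\|\Pi_kg^\sigma\|\le C\theta(\nu_k/N)^{2p/m}.\tag{3.4}$$
The second bound follows by differentiation when $s$ is an even integer, and by Hölder's inequality otherwise. The third holds because $\Pi_k\Delta^p$ has norm $\lambda_k^p$. Thus, for any $s>0$ and small $\rho_n$, one can choose $\theta\asymp\rho_n$ and $N\asymp\rho_n^{-m/s}$ so that $\theta\le1/2$ and every $1+g^\sigma$ lies in $\mathcal A(s,\rho_n)$.

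Increasing $\rho_n$ shrinks $\mathcal A(s,\rho_n)$, so it may be assumed that $\rho_n\ge n^{-\gamma_2}/L$. The condition $\rho_n=o(n^{-\gamma_2})$ becomes
$$n^{3/2}\theta^2=o(N^\beta).\tag{3.5}$$
Put $N_0=(nL^6)^{m/(m-2)}$, so that $N_0^{\beta-1/2}=n^{1/2}L^3$. Since $s<(m-4)/4$, there is $\kappa=\kappa(m,s)>0$ such that $N/N_0\ge n^\kappa$ for large $n$. Fix $p\ge\max(m,m/\kappa)$, and put $\tau_k=n^{-1/2}\nu_k^\beta$. By (3.4) and (3.5), uniformly in $\sigma$ and $k$,
$$n\|\Pi_kg^\sigma\|^2\le Cn\theta^2(\nu_k/N)^\beta=o(\tau_k),\qquad\|\Pi_kg^\sigma\|\le C/n\ \text{ if }\nu_k\le N_0.\tag{3.6}$$

*Step 2: a coupling.* Let $\sigma$ be uniformly distributed and, given $\sigma$, let $\mathbf y=(y_1,\ldots,y_n)$ be a sample from $1+g^\sigma$. Given $y_1,\ldots,y_{i-1}$, the mean of $\sigma_l$ is
$$\tanh\Big\{\sum_{i'<i}\operatorname{artanh}\big(\theta\psi_l(y_{i'})\big)\Big\}.$$
Its absolute value is at most $2\theta$ times the number of earlier observations in the $l$th subcube. Hence the conditional distribution of $y_i$ is within $Cn\theta^2/N$ of $\mu$ in total variation.

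Successive maximal couplings give a uniform sample $\mathbf x$ for which $Q=\#\{i:x_i\ne y_i\}$ satisfies
$$E[Q]\le Cn^2\theta^2/N=o(n^{1/2}N^{-1/m}).\tag{3.7}$$

*Step 3: reduction to thresholds.* Put $K_0=0$, $S_0=0$ and $\nu_0=0$, and fix $j\ge0$. For $k\ge1$, let $T_k=S_k-S_j$ if $k\ne j$, and $T_k=S_k$ if $k=j$. It will be shown that, for arbitrary $b_k=b_{n,k}\in(-\infty,\infty]$,
$$P\{T_k(\mathbf x)\le b_k\text{ for all }k,\ \text{and }T_k(\mathbf y)\ge b_k\text{ for some }k\}\to0.\tag{3.8}$$
The minimum power is at most the power averaged over $\sigma$, so (3.8) with $j=0$ proves case (b).

For case (a), take $j\ge1$. If $\pi_n(j)=\infty$ then $\hat k\ne j$. Otherwise put $b_j=\xi_n$ and $b_k=\pi_n(k)-\pi_n(j)$ for $k\ne j$. The event $\{\hat k=j,\ S_j\le\xi_n\}$ implies that $T_k\le b_k$ for all $k$, and it is implied by the strict inequalities. By (3.8), the probability that it holds for $\mathbf x$ but not for $\mathbf y$ tends to zero. Sum over $j\le j_0$, and note that
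$$P_0(\hat k>j_0,\ S_{\hat k}\le\xi_n)\le P_0\big(S_{j_0}\le\sup_{n'}\xi_{n'}\big).$$
The limit of the right-hand side is arbitrarily small for large $j_0$. This proves case (a).

To prove (3.8), fix a large $k_1>j$ and split the event according to the size of the index $k$ at which $T_k(\mathbf y)\ge b_k$.

*Step 4: $k<k_1$.* For fixed $k$,
$$|S_k(\mathbf y)^{1/2}-S_k(\mathbf x)^{1/2}|\le CQ(\nu_k/n)^{1/2}\to0$$
in probability. Hence $T_k(\mathbf y)-T_k(\mathbf x)\to0$ in probability. The limiting distribution of $T_k(\mathbf x)$ is continuous, being chi-squared up to sign. These indices therefore contribute $o(1)$ to (3.8), whatever the thresholds.

In the remaining steps $k>j$, and $K_k,R_k,D_k,U_k$ refer to the kernel $K_k-K_j$. Thus $T_k=\nu_k-\nu_j+D_k+U_k$. Since $j$ is fixed, (2.2), the bounds of Lemma 2.2 and, for large $k$, (2.6) remain valid with other constants.

*Step 5: $\nu_k>N_0$.* In this range $\ell(\nu_k)^2\nu_k^{1/2}\le C\tau_k/L$. By Lemma 2.2 and (3.6), both $U_k(\mathbf x)/\tau_k$ and $U_k(\mathbf y)/\tau_k$ tend to zero in probability, uniformly over the range. So does
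$$|D_k(\mathbf y)-D_k(\mathbf x)|/\tau_k\le CQn^{-1/2}.$$
Define
$$F_{ab}(\mathbf x)=\sup\big\{(\nu_k-\nu_j+D_k(\mathbf x)-b_k)/\tau_k:\ k\in\mathcal K_{ab},\ \nu_k>N_0\big\}.$$
Fix $\eta>0$. Outside an event of probability $o(1)$, this part of (3.8) forces $|F_{ab}(\mathbf x)|\le\eta$ for some pair $(a,b)$. By (2.6), moving an observation from $B_b$ to $B_a$ raises $F_{ab}$ by at least $cn^{-1/2}$. Lemma 2.3 bounds the probability by $C(\eta+n^{-1/2})$. Since $\eta$ is arbitrary, these indices contribute $o(1)$.

*Step 6: $k\ge k_1$ and $\nu_k\le N_0$.* Let $\mathcal I$ be the set of such $k$ with $b_k<\infty$, which may be assumed nonempty. Put
$$F=\max_{k\in\mathcal I}\frac{T_k-b_k}{\nu_k^{1/2}},\qquad V_k(z)=\sum_iK_k(z,x_i),\qquad\varepsilon=L^{-6}.$$
Thus $T_k=\|V_k\|^2/n$. It will be shown first that $F(\mathbf y)$ is within $\varepsilon$ of $F(\mathbf x)$, and then that $F(\mathbf x)$ is rarely within $\varepsilon$ of zero.

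Let $G$ be the set of samples with $\|V_k\|_\infty\le L^2(\nu_kN_0)^{1/2}$ for all $k\in\mathcal I$. Under uniformity and under each $1+g^\sigma$, the summands of $V_k(z)$ have absolute values and variances at most $C\nu_k$. By (3.6), $|E[V_k(z)]|\le C\nu_k^{1/2}$. Since $N_0\ge\max(n,\nu_k)$, Bernstein's inequality gives
$$P\{|V_k(z)|>\tfrac12L^2(\nu_kN_0)^{1/2}\}\le2e^{-cL^2}.$$
By Sobolev embedding, $V_k$ has Lipschitz constant at most $n^C$. A union bound over $k$ and over a net of polynomial size shows that $\mathbf x,\mathbf y\in G$ with probability tending to 1.

For any two samples, the reproducing property of $K_k$ gives
$$T_k(\mathbf y)-T_k(\mathbf x)=\frac1n\sum_i\big\{(V_k^{\mathbf x}+V_k^{\mathbf y})(y_i)-(V_k^{\mathbf x}+V_k^{\mathbf y})(x_i)\big\}.$$
Put $\zeta=CL^2N_0^{1/2}/n$. If $\mathbf x,\mathbf y\in G$, then $|F(\mathbf y)-F(\mathbf x)|\le Q\zeta$. By (3.7),
$$E[Q]\zeta\le CL^5(N_0/N)^{1/m}=o(\varepsilon).$$
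Hence these indices contribute at most $P_0(|F|\le\varepsilon)+o(1)$ to (3.8).

Changing one observation alters $V_k$ by at most $C\nu_k$. The same identity therefore shows that changing one observation of a sample in $G$ alters each $T_k/\nu_k^{1/2}$ by at most $\zeta$. Since $m\ge5$, $\zeta\le\varepsilon$ for large $n$.

The bound on $P_0(|F|\le\varepsilon)$ uses resampling, in the manner of the concentration inequalities of Stein's method [8]. Let $\mathbf x^{(i)}$ be $\mathbf x$ with $x_i$ replaced by an independent uniform point, and put
$$\delta_{ik}=\{T_k(\mathbf x^{(i)})-T_k(\mathbf x)\}/\nu_k^{1/2}.$$
Direct calculation gives
$$\sum_iE[\delta_{ik}\mid\mathbf x]=-\frac{D_k+2U_k}{\nu_k^{1/2}},\qquad\operatorname{var}(\delta_{ik}\mid\mathbf x)=\frac{\|R_k+2V_k-2K_k(\cdot,x_i)\|^2}{n^2\nu_k}.\tag{3.9}$$

Put $u_k=R_k/\|R_k\|$, or $u_k=0$ if $R_k=0$. Let $G'$ be the subset of $G$ on which
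$$T_k\ge\nu_k/2\quad\text{and}\quad\langle V_k,u_k\rangle^2\le n\nu_k/4\qquad\text{for all }k\in\mathcal I.$$
By Lemma 2.2, the first condition fails with a probability that tends to zero as $k_1\to\infty$, uniformly in $n$. The variable $\langle V_k,u_k\rangle$ is a sum of $n$ independent centred terms, each with variance at most 1 and absolute value at most $C\nu_k^{1/2}$. Its fourth moment is thus at most $3n^2+Cn\nu_k$. The second condition therefore fails with probability at most
$$C\sum_{k\in\mathcal I}\{\nu_k^{-2}+(n\nu_k)^{-1}\}\le C/k_1+CL/n.$$

On $G'$, projecting orthogonally to $u_k$ gives
$$\|R_k+2V_k\|^2\ge4(nT_k-\langle V_k,u_k\rangle^2)\ge n\nu_k.$$
Since $\|K_k(\cdot,x_i)\|^2\le C\nu_k$, (3.9) yields $\sum_iE[\delta_{ik}^2\mid\mathbf x]\ge1/2$ on $G'$, for all $k\in\mathcal I$ and large $n$.

Let $\Phi$ be the convex $C^1$ function which vanishes on $(-\infty,-2\varepsilon]$ and has $\Phi''=1_{[-2\varepsilon,2\varepsilon]}$. Then $0\le\Phi'\le4\varepsilon$. Let $k^*$ attain the maximum in $F(\mathbf x)$. Since $F(\mathbf x^{(i)})\ge F(\mathbf x)+\delta_{ik^*}$,
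$$\Phi(F(\mathbf x^{(i)}))-\Phi(F(\mathbf x))\ge\Phi'(F(\mathbf x))\,\delta_{ik^*}+\tfrac12\delta_{ik^*}^2\,1\{\mathbf x\in G',\ |F(\mathbf x)|\le\varepsilon\}.$$
The left-hand side has mean zero. Summing over $i$, taking expectations, and using (3.9) and Lemma 2.2 gives
$$\tfrac14P_0(G'\cap\{|F|\le\varepsilon\})\le4\varepsilon\,E\max_{k\in\mathcal I}\frac{|D_k+2U_k|}{\nu_k^{1/2}}\le C\varepsilon\,\frac{a_n(N_0)}{N_0^{1/2}}\le\frac CL .$$
Letting $n\to\infty$ and then $k_1\to\infty$ proves (3.8). □

Fix a level in $(0,1)$. Let $\gamma(M,s)$ be the supremum of those $\gamma$ for which some penalty and bounded critical values give a test of that asymptotic level whose power tends to 1 uniformly on $\mathcal A(s,n^{-\gamma})$.

COROLLARY 3.3. *For every $M$ and $s>0$,*
$$\min(\gamma_1,\gamma_2)\le\gamma(M,s)\le\gamma_1.$$
*The upper bound is attained if $M$ is homogeneous, and the lower bound is attained if $M$ is unbalanced. In particular, $\gamma(M,s)=\gamma_1$ for all smooth metrics on $M$ and all $s>0$ if and only if $m\le4$.*

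PROOF. The upper bound holds for all tests, by Ingster's [16] argument. Indeed, the likelihood ratio of the mixture over $\sigma$ in Step 1 has null second moment at most
$$\prod_l\cosh(n\theta^2\|\psi_l\|^2)\le\exp(Cn^2\theta^4/N),$$
which tends to 1 if $\rho_n=o(n^{-\gamma_1})$.

If $M$ is homogeneous, then $R_k$ is constant with mean zero. Hence $D_k=0$, and the penalty in Theorem 3.1(d) is nonrandom. The other assertions follow from Theorems 3.1 and 3.2 and Proposition 2.1. □

## 4. Examples: homogeneous, inhomogeneous and unbalanced metrics.

4.1. *Homogeneous manifolds.* The round spheres, the projective spaces and $SO(3)$ are homogeneous. On these spaces (of dimension at least 2), the penalty $\nu_k+\ell(\nu_k)^2\nu_k^{1/2}\log n$ retains the chi-squared null limit and consistency. It attains the minimax exponent for all $s$ simultaneously.

4.2. *Nonconstant scalar curvature.* If $m\ge5$ and the scalar curvature is not constant, then $1-2/m>1/2$, and Proposition 2.4(c) applies to this same penalty. Under uniformity it gives $\hat k=\infty$ with asymptotic probability at least $1/2$. An example is the product of $S^3$ with a two-dimensional ellipsoid that is not a sphere, however nearly round the ellipsoid is.

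4.3. *Unbalanced metrics.* Let $M$ be unbalanced and $s<(m-4)/4$. At a separation for which the best test needs $n$ observations, the best nonrandom penalty needs $n^{\gamma_1/\gamma_2+o(1)}$. The ratio $\gamma_1/\gamma_2$ tends to $4/3$ as $m\to\infty$ with $s$ fixed. By Theorem 3.1(d), the loss is avoided if the leading term $\nu_k$ of the penalty in Section 4.1 is replaced by $n^{-1}\sum_i\|\mathbf t_{(k)}(x_i)\|^2$.

REMARK. Unbalanced metrics are special. If the directions of geodesic loops have measure zero at every point, then $R_k(x)=o(\nu_k^\beta)$ by Theorem 1.2 of [23], and (2.6) fails. The value of $\gamma(M,s)$ for a generic metric is not determined here when $s<(m-4)/4$. The logarithmic factors in (3.1) are not claimed to be optimal. Theorem 3.2 does not cover Sobolev statistics with arbitrary weights, or $S_{\hat k}$ with unbounded critical values.

## APPENDIX: PROOF OF PROPOSITION 2.1

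The metric will contain three tubes of constant curvature, each with an open set of closed geodesics. In each tube the spectral function is nearly a staircase. The tubes are chosen so that no two staircases jump together or have a level in common. The tools are standard: approximate eigenfunctions, finite propagation speed and a Tauberian argument (compare [10, 22]). In this Appendix, integrals are taken with respect to Riemannian volume.

Write the unit sphere as $S^m\subset\mathbb C\times\mathbb R^{m-1}$, with first coordinate $\varrho e^{i\vartheta}$. For $0\le\delta<1$, let $\Omega_\delta$ be the connected double cover of $\{\varrho>\delta\}$, with the lifted metric. Thus $\vartheta\in\mathbb R/4\pi\mathbb Z$, and $\Omega_\delta$ is diffeomorphic to the product of a circle and an open $(m-1)$-ball. Its *core* is the circle $\varrho=1$.

For $J\in\frac12\mathbb N$, put
$$\Lambda_J=J(J+m-1),\qquad\omega_J=J+\frac{m-1}2,\qquad c_m=\frac2{m!\operatorname{vol}(S^m)}.$$
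Call $[\Lambda_J-\frac1{200},\Lambda_J+\frac1{200}]$ the $J$th *window*. For $\omega>0$ with $\lambda_k\le\omega^2<\lambda_{k+1}$ (where $\lambda_0=0$), put
$$e_x(\omega)=\{1+K_k(x,x)\}/\operatorname{vol}(M),$$
and extend $e_x$ to an odd function.

LEMMA A.1. *Let $m\ge3$. There is a constant $C_0$, depending only on $m$, with the following property. For every $\eta\in(0,1)$ there are $\delta>0$ and a nonempty open set $B\subset\Omega_\delta$ such that, if an open subset of $M$ is isometric to $\Omega_\delta$, then*
$$|e_x(\omega)-c_m(\omega_J+\tfrac14)^m|\le C_0\eta\,\omega^{m-1}$$
*for all $x\in B$, all sufficiently large $J$, and all $\omega>0$ with $\omega^2$ between windows $J$ and $J+\frac12$.*

PROOF. Take $\delta<1/15$. A small rotation of $S^m$ lifts to an isometric embedding of $\Omega_{2\delta}$ in $\Omega_\delta$. Hence there is an open set $B$, each point $x$ of which lies on the core of a copy of $\Omega_{2\delta}$. The coordinates of that copy are used below, and all estimates are uniform in $x\in B$.

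*Step 1: mass in the windows.* Put $\alpha=(m-3)/2$. For $l\in\frac12\mathbb Z$ and integers $p\ge0$ with $|l|+2p=J$, let
$$u_{p,l}=e^{il\vartheta}\varrho^{|l|}P_p^{(\alpha,|l|)}(2\varrho^2-1),$$
where $P_p^{(\alpha,|l|)}$ is a Jacobi polynomial. Separation of variables and Jacobi's differential equation give $\Delta u_{p,l}=\Lambda_Ju_{p,l}$ on $\Omega_0$. For fixed $J$, these functions have different $l$ and so are orthogonal.

For functions of $(\varrho,\vartheta)$ the volume element is $\operatorname{vol}(S^{m-2})(1-\varrho^2)^\alpha\varrho\,d\varrho\,d\vartheta$. Formulae (4.1.1) and (4.3.3) of [24] give, for $x$ on the core,
$$\frac{|u_{p,l}(x)|^2}{\|u_{p,l}\|^2}=\frac{J+\alpha+1}{2\pi\operatorname{vol}(S^{m-2})\Gamma(\alpha+1)^2}\cdot\frac{\Gamma(p+\alpha+1)}{\Gamma(p+1)}\cdot\frac{\Gamma(J-p+\alpha+1)}{\Gamma(J-p+1)}.$$
Let $\Sigma_J$ be the sum of these ratios over $|l|\ge15\delta J$. Convergence of Riemann sums gives
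$$\frac{\Sigma_J}{J^{m-1}}\to\frac1{2\pi\operatorname{vol}(S^{m-2})\Gamma(\alpha+1)^2}\int_0^1t^\alpha(1-t)^\alpha\,1\{|2t-1|\ge15\delta\}\,dt.\tag{A.1}$$
Since $2\pi\operatorname{vol}(S^{m-2})=(m-1)\operatorname{vol}(S^m)$, this limit equals $mc_m/2$ when $\delta=0$. Fix $\delta>0$ so that it exceeds $(1-\eta)mc_m/2$.

Choose a linear combination $u$ of the functions counted in $\Sigma_J$, with $\|u\|=1$ and $|u(x)|^2=\Sigma_J$. An Agmon estimate [1] shows that $u$ is small near $\varrho=0$. Put $\varphi=J\max(5\delta-\varrho,0)$. For large $J$, $u$ vanishes to high order at $\varrho=0$, and integration by parts gives
$$\int_{\Omega_0}|\nabla(e^\varphi u)|^2=\int_{\Omega_0}(\Lambda_J+|\nabla\varphi|^2)|e^\varphi u|^2.$$
Let $X=\int_{\varrho\le5\delta}|e^\varphi u|^2$. The $\vartheta$ derivative alone makes the left-hand side at least $9J^2X$. Since $|\nabla\varrho|\le1$ and $\Lambda_J\le2J^2$, the right-hand side is at most $3J^2X+2J^2$. Thus $X\le1/3$, and the $L^2$ norm of $u$ on $\{\varrho\le4\delta\}$ is at most $e^{-\delta J}$.

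Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, compactly supported in $\Omega_{2\delta}$ and equal to 1 on $\Omega_{3\delta}$. Regard $\chi u$ as a function on $M$. By interior elliptic estimates, $(\Delta-\Lambda_J)(\chi u)\to0$ in every Sobolev norm as $J\to\infty$.

Let $\Pi$ be the spectral projection of $M$ for the $J$th window. Then $(1-\Pi)(\chi u)\to0$ in every Sobolev norm, and hence uniformly. Since $\|\chi u\|\le1$, the kernel of $\Pi$ satisfies
$$\Pi(x,x)\ge|\Pi(\chi u)(x)|^2=\{1+o(1)\}\Sigma_J .$$
By the choice of $\delta$, for all large $J$ the increase of $e_x$ across the $J$th window is at least
$$(1-\eta)c_m\{(\omega_J+\tfrac14)^m-(\omega_J-\tfrac14)^m\}.\tag{A.2}$$

*Step 2: the smoothed spectral function.* Fix an even nonnegative Schwartz function $h$ with integral 1, positive on $[-1,1]$, whose Fourier transform is supported in $(-1,1)$.

The following observation will be used twice. Partition the line into intervals of equal length $a\in\{\frac12,1\}$, and let $\omega^*$ be the midpoint of the interval containing $\omega$. Suppose that $\Psi$ is odd and nondecreasing, and that $\Psi(\omega)=(\omega^*)^m+o(\omega^{m-1})$ as $\omega\to\infty$, except within $O(1/\omega)$ of the endpoints. Then
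$$(h*\Psi)(\omega)=\omega^m+o(\omega^{m-1}).\tag{A.3}$$
Indeed, $(\omega^*)^m=\omega^m+m\omega^{m-1}(\omega^*-\omega)+O(\omega^{m-2})$. Convolution with the even function $h$ changes $\omega^m$ by $O(\omega^{m-2})$. It annihilates $\omega^*-\omega$, whose frequencies are nonzero multiples of $2\pi/a$. By monotonicity, the exceptional intervals contribute $O(\omega^{m-2})$.

On $S^m$, for integer $J$ and $\Lambda_J\le\omega^2<\Lambda_{J+1}$, the spectral function is
$$\frac1{\operatorname{vol}(S^m)}\Big\{\binom{J+m}m+\binom{J+m-1}m\Big\}=c_m(\omega_J+\tfrac12)^m+O(J^{m-2}).$$
Since $\Lambda_J^{1/2}=\omega_J+O(1/J)$, (A.3) applies to it after division by $c_m$.

The odd function $h*e_x$ is determined by the kernel of $\cos(t\sqrt\Delta)$ at $(x,x)$ for $|t|<1$. By finite propagation speed [7], this kernel depends only on the ball of radius 1 about $x$. That ball is isometric to a ball in $S^m$, because $2\delta<\cos1$. Therefore
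$$(h*e_x)(\omega)=c_m\omega^m+o(\omega^{m-1}).\tag{A.4}$$

*Step 3: the remaining mass.* Write $e_x=e'+e''$, where $e'$ and $e''$ are odd and nondecreasing. Choose $e'$ on the positive axis to increase by exactly (A.2) across each sufficiently high window, and to be constant elsewhere. Between windows $J$ and $J+\frac12$,
$$e'(\omega)=(1-\eta)c_m(\omega_J+\tfrac14)^m+O(1).\tag{A.5}$$
By (A.3) and (A.4), $(h*e'')(\omega)=\eta c_m\omega^m+o(\omega^{m-1})$.

Monotonicity of $e''$ gives
$$\{e''(\omega+1)-e''(\omega)\}\min_{[-1,1]}h\le(h*e'')(\omega+1)-(h*e'')(\omega).$$
Hence the unit increments of $e''$ are at most $C\eta|\omega|^{m-1}+O(1)$, where $C$ depends only on $m$ and $h$. Since $h$ decreases rapidly, a bound of the same form holds for $|e''-h*e''|$. Thus $0\le e''(\omega)\le C\eta\omega^{m-1}$ for large $\omega$, again with $C$ depending only on $m$ and $h$. Together with (A.5), this proves the lemma. □

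To complete the proof of Proposition 2.1, choose $\eta$ with $2C_0\eta<mc_m/32$, and take $\delta$ from Lemma A.1. Embed three disjoint copies of $\Omega_0$ smoothly in a coordinate ball inside the given open set. Using a partition of unity, change the metric within these copies so that on the three copies of $\Omega_\delta$ it is $r^2$ times the model metric, with $r=1,2,4$ respectively. Let $B_1,B_2,B_3$ be the copies of $B$, shrunk to have equal measure.

Apply Lemma A.1 after rescaling $M$ by $1/r$. The windows of the tube with scale $r$ have centres $\Lambda_J/r^2$ and half-widths at most $1/200$. For large $\omega$ with $\omega^2$ outside these windows, and for $x$ in the corresponding copy of $B$,
$$|e_x(\omega)-c_m\omega_{(r)}^m|\le C_0\eta\,\omega^{m-1},\tag{A.6}$$
where $\omega_{(r)}$ is an odd multiple of $1/(4r)$ within distance 1 of $\omega$.

The three staircases do not jump together. Indeed,
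$$64\Lambda_J/r^2=(8\omega_J/r)^2-(4/r)^2(m-1)^2$$
is a perfect square minus an integer that is different for each $r$. Two large squares are either equal or far apart. Hence large centres belonging to different tubes are distinct, and so differ by at least $1/64$. Every large eigenvalue $\lambda_k$ therefore lies outside the windows of at least two tubes.

The three staircases also have different levels. Odd multiples of $1/4$, of $1/8$ and of $1/16$ are at mutual distance at least $1/16$. Apply (A.6), with $\omega=\lambda_k^{1/2}$, to two tubes whose windows avoid $\lambda_k$. For a suitable ordering $(a,b)$ of these tubes and all large $k$,
$$\inf_{x\in B_a}e_x(\omega)-\sup_{x\in B_b}e_x(\omega)\ge\Big\{\frac{mc_m}{16}-2C_0\eta-o(1)\Big\}\omega^{m-1}\ge\frac{mc_m}{32}\,\omega^{m-1}.$$
Since $R_k(x)-R_k(x')=\operatorname{vol}(M)\{e_x(\omega)-e_{x'}(\omega)\}$ and $\omega^{m-1}\asymp\nu_k^\beta$, this proves (2.6). □

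## REFERENCES

[1] AGMON, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton Univ. Press.

[2] BALASUBRAMANIAN, K., LI, T. and YUAN, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *J. Mach. Learn. Res.* **22**(1) 1–45.

[3] BERLINE, N., GETZLER, E. and VERGNE, M. (1992). *Heat Kernels and Dirac Operators*. Springer, Berlin.

[4] BIRGÉ, L. and MASSART, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

[5] BOGDAN, M., BOGDAN, K. and FUTSCHIK, A. (2002). A data driven smooth test for circular uniformity. *Ann. Inst. Statist. Math.* **54** 29–44.

[6] CANZANI, Y., GALKOWSKI, J. and KEELER, B. (2022). Asymptotics for the spectral function on Zoll manifolds. arXiv:2211.09644.

[7] CHEEGER, J., GROMOV, M. and TAYLOR, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* **17** 15–53.

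[8] CHEN, L. H. Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Heidelberg.

[9] DIMAKIS, P. (2026). Off-diagonal bounds for spectral projector kernels. arXiv:2609.33957.

[10] DUISTERMAAT, J. J. and GUILLEMIN, V. W. (1975). The spectrum of positive elliptic operators and periodic bicharacteristics. *Invent. Math.* **29** 39–79.

[11] ERDŐS, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51** 898–902.

[12] FROMONT, M. and LAURENT, B. (2006). Adaptive goodness-of-fit tests in a density model. *Ann. Statist.* **34** 680–720.

[13] GINÉ, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* **3** 1243–1266.

[14] HABERMAN, S. J. (1988). A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. *J. Amer. Statist. Assoc.* **83** 555–560.

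[15] HÖRMANDER, L. (1968). The spectral function of an elliptic operator. *Acta Math.* **121** 193–218.

[16] INGSTER, YU. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31** 333–337.

[17] JUPP, P. E. (2008). Data-driven Sobolev tests of uniformity on compact Riemannian manifolds. *Ann. Statist.* **36** 1246–1260.

[18] KIM, I. (2018). Multinomial goodness-of-fit based on $U$-statistics: High-dimensional asymptotic and minimax optimality. arXiv:1812.08924.

[19] LACOUR, C. and PHAM NGOC, T. M. (2014). Goodness-of-fit test for noisy directional data. *Bernoulli* **20** 2131–2168.

[20] LEDWINA, T. (1994). Data-driven version of Neyman's smooth test of fit. *J. Amer. Statist. Assoc.* **89** 1000–1005.

[21] REVERBEL, M. (2026). Addressing parity blindness of data-driven Sobolev tests on the hypersphere. arXiv:2602.19839.

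[22] SAFAROV, YU. and VASSILIEV, D. (1997). *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators*. Amer. Math. Soc., Providence, RI.

[23] SOGGE, C. D. and ZELDITCH, S. (2002). Riemannian manifolds with maximal eigenfunction growth. *Duke Math. J.* **114** 387–437.

[24] SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.
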